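# Treedepth and Treewidth Govern the Error of Private Longitudinal Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private synthetic data when each record arrives in $T$ waves of $b$ bits and published waves cannot be revised. The workload consists of the $q$-way marginals within the groups of waves listed in an arbitrary hypergraph $H$.

Fix $H$ and $\varepsilon$, let $b\to\infty$, and take $n\approx b^x$ records and $\delta=n^{-2}$, where $x>1/2$ and $x+1/2$ is not an integer. We show that the optimal total variation error is given by a linear program: the least rate at which hyperedges must be dropped to bring the treedepth of the arrival order down to $\lfloor x+1/2\rfloor$. The formula is exact in the limit of large $q$. For $q=2$ it holds up to a factor of the order of the largest hyperedge. The matching algorithm is not efficient.

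For $b=1$, the parameter is instead the treewidth $w$ of the arrival order. With $\varepsilon$ fixed and $\delta\le1/(10n)$, error $\mathrm{poly}(T)/n^{\Omega(1)}$ is achievable if and only if $w=O(\log T)$, and it is then achievable in polynomial time. All lower bounds are unconditional.

## 1 Introduction

A private synthetic dataset should reproduce a given family of statistics while revealing little about any one record. For two-way marginals this is hard under cryptographic assumptions (Ullman and Vadhan, 2011). Ghazi et al. (2026) study the problem through the treewidth of the query family's incidence graph, with the aim of separating easy workloads from hard ones. In their setting the curator sees all the data at once. The obstacle is then computational, since accurate private answers can always be turned into records by exhaustive search.

We seek such a separation for *longitudinal* data, in the model of Bun et al. (2024). The same $n$ people are surveyed in $T$ waves. After each wave, the curator must extend every synthetic record, without knowing the future data. A hypergraph $H$ on $[T]$, which we call the *design*, lists the groups of waves that analysts will cross-tabulate. We show that the width parameters of $H$ now control how much *data* is needed, even with unlimited computation.

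### 1.1 Contributions

The arrival order defines an elimination forest of $H$, with a depth $\mathrm{td}(H)$ and a width $w(H)$; see Section 2. Let $r$ be the size of the largest hyperedge. For $D\ge1$, define
$$\varphi_H(D)=\min_{H'}\ \max_{S\in H}\ \mathbb P[S\notin H'],$$
where $H'$ ranges over random subfamilies of $H$ that always satisfy $\mathrm{td}(H')\le D$.

- *Wide waves.* Fix $H$, $\varepsilon$ and $q\ge2$, let $b\to\infty$, and take $\delta=n^{-2}$. If $n$ lies between $b^{D-1/2}$ and $b^{D+1/2}$, with polylogarithmic margins, the optimal error $\alpha^*$ of $q$-way marginals satisfies
$$(1-e^{-\Omega(q/r)})\,\varphi_H(D)-o(1)\le\alpha^*\le\varphi_H(D)+o(1).$$
Under pure differential privacy (DP), the same holds between $b^D$ and $b^{D+1}$ (Theorem 4). For large $q$, the error is thus a step function of $\log_b n$, and we find the position and height of every step.

- *One-bit waves.* For $b=1$, a fixed-parameter algorithm has error $O(T^22^w/(n\varepsilon))$. On every design of width $w\ge11$, error $\Omega(2^{w/10}/(Tn\varepsilon))$ is necessary when $n\varepsilon\ge2^w$ and $\delta\le1/(10n)$. We also prove the dichotomy stated in the abstract (Theorem 7).

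- *All wave sizes.* One parameter $\kappa_b(H)$ interpolates between width and depth. For two-way marginals at a small enough inverse-polynomial error, it gives the logarithm of the sample complexity up to polylogarithmic factors (Theorem 9).

For example, suppose only consecutive waves are cross-tabulated, and $T>D$. Then about $b^D$ records give error $\Theta(1/D)$ on two-way marginals. If all waves are available at once, $\tilde O(\sqrt b)$ records already give vanishing error (Hardt and Rothblum, 2010).

### 1.2 Related Work

Bun et al. (2024) introduced the model and gave algorithms for window queries and cumulative queries on one-bit waves. The model is studied further in arXiv:2612.48806. We know of no earlier characterization that covers all designs. In the one-shot setting, treewidth appears as a bound on running time (McKenna et al., 2019; Ghazi et al., 2026).

The quantity $\varphi_H$ is an ordered version of fractional fragility (Dvořák, 2016; Dvořák and Sereni, 2020). Romero et al. (2021) use fragility to approximate constraint satisfaction problems. Our main algorithm combines it with private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012). The step that appends one wave is a private form of leakage simulation (Gentry and Wichs, 2011; Jetchev and Pietrzak, 2014). For $b=1$, our algorithm is essentially PrivBayes with a fixed network (Zhang et al., 2017).

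We follow Ullman and Vadhan (2011) in placing checkable proofs inside records. Their signatures are replaced by the sum-check protocol (Lund et al., 1992), used to certify an entry of an arbitrary table as in Raz (2009) and Chakrabarti et al. (2015). We combine it with fingerprinting over groups of records (Bun et al., 2014; Dwork et al., 2015). The step that makes the bound exact is to decode a subfamily of $H$ from each synthetic record. This turns any private mechanism into a nearly feasible solution of the program defining $\varphi_H$.

## 2 Preliminaries

**Continual synthetic data.** A record is $x=(x_1,\dots,x_T)$ with $x_t\in\{0,1\}^b$. Its bits are called *attributes*. A dataset $X$ has $n$ records, or rows, and $f(X)$ is the average of $f$ over them. Neighboring datasets differ in one row. Throughout, $0<\varepsilon\le1$.

A *continual mechanism* fixes a number of synthetic rows in advance. It computes wave $t$ of its output $\hat X$ from its coins and waves $1,\dots,t$ of $X$. It is $(\varepsilon,\delta)$-DP if the whole map $X\mapsto\hat X$ is.

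A design $H$ is a nonempty family of nonempty subsets of $[T]$. Let $\mathcal F_q(H)$ contain every Boolean function of at most $q$ attributes whose waves lie in a single $S\in H$. The error of a mechanism is
$$\sup_X\ \mathbb E\max_{f\in\mathcal F_q(H)}|f(X)-f(\hat X)|.$$
The inner maximum, the *realized error*, is the largest total variation (TV) distance on a relevant $q$-way marginal. We write $\alpha^*$ for the infimum of the error over continual $(\varepsilon,\delta)$-DP mechanisms.

**Elimination forests.** Let $G(H)$ be the graph on $[T]$ that joins two waves when they share a hyperedge. Let $C_t$ be the component of $t$ in the subgraph induced on $\{t,\dots,T\}$. Let $B_t\subseteq[t-1]$ be the set of vertices outside $C_t$ with a neighbor in $C_t$.

The *children* of $t$ are the least vertices of the components of $C_t\setminus\{t\}$. This defines a forest with the following immediate properties.

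- Wave $s$ is an ancestor of $t$, or equals $t$, exactly when $t\in C_s$.
- Roots have $B_t=\emptyset$. If $t'$ is a child of $t$, then $t\in B_{t'}\subseteq B_t\cup\{t\}$.
- If $S\in H$ and $t=\max S$, then $S\subseteq B_t\cup\{t\}$.

Let $\mathrm{td}(H)$ be the largest number of vertices on a root-to-leaf path, and let $w(H)=\max_t|B_t|$. Their minima over all orderings of the waves are the treedepth and the treewidth of $G(H)$.

**Codes and proofs.** Besides the standard mechanisms, composition and group privacy (Dwork and Roth, 2014), we use two published results.

**Fact 1** (Spielman, 1996). *For every $N$ there is a systematic binary code with message length at least $N$, block length $O(N)$, an encoding circuit of size $O(N)$, and relative distance at least an absolute constant $\rho>0$.*

**Fact 2** (PCPs of proximity; Ben-Sasson and Sudan, 2008; Dinur, 2007). *There are constants $q_1$ and $c_1>0$ with the following property. Every Boolean circuit of size $N$ has a list of $N\,\mathrm{polylog}\,N$ constraints, each reading at most $q_1$ bits of the input and of a proof of length $N\,\mathrm{polylog}\,N$. Every accepted input has a proof satisfying all constraints. An input at relative distance at least $\beta\le 1$ from every accepted input violates at least a $c_1\beta$ fraction of them, whatever the proof.*

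**Sum-check.** Let $\mathbb F$ be a finite field, let $P_0:[h]^k\to\mathbb F$ be a table, and let $\lambda_1,\dots,\lambda_{k-1}\in\mathbb F^h$ be *coins*. Define
$$P_i(v)=\sum_{j\in[h]}\lambda_i[j]\,P_{i-1}(j,v),\qquad v\in[h]^{k-i}.$$
The *messages* of $u\in[h]^k$ are
$$a_i(u)=\big(P_{i-1}(j,u_{i+1},\dots,u_k)\big)_{j\in[h]},\qquad 1\le i\le k.$$
Message $a_i(u)$ involves only the coins $\lambda_1,\dots,\lambda_{i-1}$. The last message is the table $P_{k-1}$, whatever $u$ is. The messages satisfy
$$a_{i+1}[u_{i+1}]=\langle\lambda_i,a_i\rangle\quad(1\le i<k),\qquad a_k=P_{k-1}.\tag{1}$$
Given claimed values $\hat u,\hat a_1,\dots,\hat a_k$, call round $i<k$ a *collision* if $\hat a_i-a_i(\hat u)$ is nonzero and orthogonal to $\lambda_i$.

**Lemma 3.** *Condition on any information that fixes $P_0,\hat u,\hat a_1,\dots,\hat a_i$ and the earlier coins, and leaves $\lambda_i$ uniform. Then round $i$ is a collision with probability at most $1/|\mathbb F|$. If the claimed values satisfy (1) and there is no collision, then $\hat a_1[\hat u_1]=P_0(\hat u)$.*

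*Proof.* A nonzero linear form in $\lambda_i$ is uniform, which gives the first claim. If $\hat a_i\ne a_i(\hat u)$ and round $i$ is not a collision, then (1) forces $\hat a_{i+1}\neq a_{i+1}(\hat u)$. Since $\hat a_k$ is correct, so is $\hat a_1$. ∎

## 3 Algorithm Based on Multiplicative Weights

We now state the main theorem. This section proves its upper bound, and Section 4 proves its lower bound.

**Theorem 4.** *There is an absolute constant $c>0$, and for each integer $D\ge1$ a constant $A$, such that the following holds. Fix $\varepsilon$, $q\ge2$, and a design $H$ with hyperedges of size at most $r$. Let $b\to\infty$, and suppose that either*

1. *$\delta=n^{-2}$ and $b^{D-1/2}\log^Ab\le n\le b^{D+1/2}/\log^Ab$, or*
2. *$\delta=0$ and $b^{D}\log^Ab\le n\le b^{D+1}/\log^Ab$.*

*Then*
$$(1-e^{-cq/r})\,\varphi_H(D)-o(1)\ \le\ \alpha^*\ \le\ \varphi_H(D)+o(1).$$

Note that $\varphi_H(D)=0$ exactly when $\mathrm{td}(H)\le D$. So if $\mathrm{td}(H)\ge2$, the threshold for vanishing error is $\tilde\Theta(b^{\mathrm{td}(H)-1/2})$ rows in the first case and $\tilde\Theta(b^{\mathrm{td}(H)})$ rows in the second.

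A *kernel* for wave $t$ is a positive conditional distribution $p(x_t\mid x_{B_t})$. For a function $g(x_{B_t},x_t)$, write
$$(pg)(x_{B_t})=\sum_{x_t}p(x_t\mid x_{B_t})\,g(x_{B_t},x_t).$$
Fix $0<\eta\le1/2$ and let $M=\lceil b/\eta^2\rceil$. For each $t$, let $\mathcal T_t$ be a finite, data-independent class of $[0,1]$-valued *tests* $g(x_{B_t},x_t)$, closed under $g\mapsto1-g$.

> **Algorithm 1** (run when wave $t$ arrives). Start from the uniform kernel $p$. Repeat at most $M$ times:
>
> 1. Select $g\in\mathcal T_t$ by the $\varepsilon_0$-DP exponential mechanism with score $(g-pg)(X)$.
> 2. Estimate its score by the $\varepsilon_0$-DP Laplace mechanism. Stop if the estimate is at most $3\eta$.
> 3. Replace $p$ by the pointwise product $p\cdot(1+\eta(g-pg))$.
>
> Call the final kernel $p_t$. Extend each synthetic row $y$ independently by $y_t\sim p_t(\cdot\mid y_{B_t})$.

Step 3 maps kernels to kernels. Let $\mathcal P_t$ be the set of kernels reachable by at most $M$ updates, so that $|\mathcal P_t|\le(|\mathcal T_t|+1)^M$.

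**Proposition 5.** *Suppose that, for every $t$:*

- *$\mathcal T_t$ contains the queries of every hyperedge with last wave $t$;*
- *for every child $t'$ of $t$, every $p\in\mathcal P_{t'}$ and every $g\in\mathcal T_{t'}$, the function $pg$ is uniformly within $\eta$ of a test in $\mathcal T_t$.*

*If $n\ge C\ln(TM\max_t|\mathcal T_t|/\eta)/(\varepsilon_0\eta)$ for a large constant $C$, then with probability at least $1-\eta$ the law $\mu$ of a synthetic row has error at most $7T\eta$ on every query.*

*Proof.* Scores have sensitivity at most $2/n$. With probability at least $1-\eta$, every selection is within $\eta$ of the best score and every estimate is within $\eta$ of the truth. Assume this holds.

Every update then uses a test of score at least $2\eta$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, it lowers $(-\ln p)(X)$ by at least $\eta^2$. This quantity starts at $b\ln2$ and is nonnegative, so the loop ends in Step 2. Hence $|(g-p_tg)(X)|\le5\eta$ for all $g\in\mathcal T_t$.

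Let $\Delta_t=\max_{g\in\mathcal T_t}|g(X)-\mathbb E_\mu g|$. By construction, $\mathbb E_\mu g=\mathbb E_\mu[p_tg]$. At a root, $p_tg$ is constant, so $\Delta_t\le5\eta$. For a child $t'$ of $t$, the second hypothesis gives $\Delta_{t'}\le5\eta+2\eta+\Delta_t$. The claim follows by induction. ∎

*Proof of the upper bound in Theorem 4.* Fix $\eta$. Consider a subfamily $H'$ of depth at most $D$, with its own forest. Define its test classes from the leaves upward. Let $\mathcal T_t$ consist of the constants $0$ and $1$, the required queries, and all the functions $pg$ in Proposition 5.

At a leaf, $\ln|\mathcal T_t|=O(\log b)$. Each step toward the root multiplies this bound by $O(M)=O(b)$. Thus $\ln|\mathcal T_t|=O(b^{D-1}\log b)$ for all $t$.

Run Algorithm 1 for each of the at most $2^{|H|}$ such subfamilies. This makes $O(b)$ private calls in total. Composition allows $\varepsilon_0=\Omega(1/\sqrt{b\log b})$ in the first case and $\varepsilon_0=\Omega(1/b)$ in the second. For $A\ge2$ and large $b$, Proposition 5 applies to every run.

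Keep $n$ synthetic rows. Each row independently draws $H'$ from an optimal distribution for $\varphi_H(D)$, and uses the kernels of $H'$ throughout. If all runs succeed, a query on $S$ has bias at most $\mathbb P[S\notin H']+7T\eta$. There are $b^{O(1)}$ queries, so the expected maximum sampling error is $o(1)$. The total error is at most $\varphi_H(D)+(7T+2^{|H|})\eta+o(1)$, and $\eta$ was arbitrary. ∎

## 4 Lower Bound Based on Interactive Proofs

We build a random dataset whose rows carry proofs spread over the waves. Each hyperedge checks that its waves agree about these proofs. If the checks passed by a synthetic row have depth above $D$, the row must have completed a proof that privacy forbids.

### 4.1 An Audit That Private Outputs Fail

Give row $i$ a fixed identifier $u^i\in[h]^D$, using each identifier at most $m$ times. Draw independent uniform vectors $\theta_u\in[-1,1]^h$, one for each $u\in[h]^D$. Given $\theta$, draw *tags* $z_i\in\{\pm1\}^h$ with means $\theta_{u^i}$, with all bits independent.

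An *audit* consists of independent uniform coordinates $j_1,\dots,j_\ell\in[h]$ and a table $P:[h]^D\to\{\pm1\}^\ell$. Each sign $P(u)_l$ is drawn afresh with mean $\theta_{u,j_l}$. A pair $(u,z)$ *passes* if
$$\frac1\ell\sum_{l=1}^{\ell}z_{j_l}P(u)_l\ge\frac16.\tag{2}$$

**Lemma 6.** *Let $h,\ell\to\infty$. Each real pair $(u^i,z_i)$ passes with probability $1-o(1)$. Suppose further that either $m=o(\sqrt h)$ and $n\delta=o(1)$, or $m=o(h)$ and $\delta=0$. Then a pair $(\hat u,\hat z)$ computed from the tags by an $(\varepsilon,\delta)$-DP algorithm passes with probability $o(1)$, uniformly over algorithms.*

*Proof.* Given $\theta$ and the pair, the left side of (2) is an average of $\ell$ independent signs with mean $\langle\theta_u,z\rangle/h$. For a real pair, this mean tends to $1/3$ in probability. It remains to show that $Z=\langle\theta_{\hat u},\hat z\rangle/h$ tends to $0$ in probability.

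*Pure DP.* Fix $u$ and $\beta>0$. Replacing the tags of identifier $u$ by constants makes the output independent of $\theta_u$. Apply group privacy, then Hoeffding's inequality, then group privacy again:
$$\mathbb P[\hat u=u,\ |Z|>\beta]\le2e^{2m\varepsilon-\beta^2h/2}\,\mathbb P[\hat u=u].$$
Summing over $u$ proves the claim.

*Approximate DP.* The log-likelihood of the tags has derivative $\sum_{i:u^i=u}(z_{ij}-\theta_{uj})/(1-\theta_{uj}^2)$ in $\theta_{uj}$. Let $\psi$ be a function of $\theta$ and the output that is smooth in $\theta$. Integration by parts gives
$$\mathbb E\Big[\psi\sum_{i:u^i=u}(z_{ij}-\theta_{uj})\Big]=\mathbb E\Big[2\theta_{uj}\psi-(1-\theta_{uj}^2)\frac{\partial\psi}{\partial\theta_{uj}}\Big].$$
Take $\psi=\mathbf 1[\hat u=u]\,\hat z_jZ$, whose derivative is $\mathbf 1[\hat u=u]/h$. Summing over $u$ and $j$,
$$\sum_i\mathbb EW_i\ge2h\,\mathbb EZ^2-1,\qquad\text{where }W_i=\mathbf 1[\hat u=u^i]\,Z\,\langle\hat z,z_i-\theta_{u^i}\rangle.$$

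Define $W_i'$ by the same formula, but run the algorithm with $z_i$ replaced by a fresh copy. Given $\theta$, this output is independent of $z_i$ and has the same law as before. Hence $\mathbb EW_i'=0$ and $\mathbb E|W_i'|\le\sqrt h\,\mathbb P[\hat u=u^i]$. Both $W_i$ and $W_i'$ lie in $[-2h,2h]$. Applying DP to their positive and negative parts,
$$\mathbb EW_i\le\tfrac12(e^\varepsilon-e^{-\varepsilon})\,\mathbb E|W_i'|+4h\delta\le2\sqrt h\,\mathbb P[\hat u=u^i]+4h\delta.$$
Since $\sum_i\mathbb P[\hat u=u^i]\le m$, we obtain
$$\mathbb EZ^2\le\frac1{2h}+\frac m{\sqrt h}+2n\delta=o(1).\qquad∎$$

### 4.2 The Dataset

Let $\ell=\lceil\log_2b\rceil$, and identify $\{\pm1\}^\ell$ with the field $\mathbb F$ of size $2^\ell$. Let $h$ be the largest power of two below $b/\log^{A_0}b$, for a large absolute constant $A_0$. Spread the identifiers evenly, so that $m=\lceil n/h^D\rceil$. If $A>A_0(D+1)$, the hypotheses of Lemma 6 hold in both cases of Theorem 4.

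Run an independent copy of the experiment of Section 4.1 for each wave. A *chain* is any increasing sequence $\tau=(t_0,\dots,t_D)$ of waves. Each chain has its own sum-check instance with $k=D$ and independent uniform coins. Its table $P_0$ is the audit table of wave $t_0$.

The *entry* of a row at wave $t$ consists of:

- its identifier $u$ and its tag for wave $t$;
- its message $a_i(u)$ for $\tau$, for every chain $\tau$ and every $1\le i<D$ with $t_i=t$.

Its *history* at wave $t$ is the list of its entries at waves $1,\dots,t$.

Given arbitrary entries at $t_0,\dots,t_{D-1}$, read $u$ and $z$ from the entry at $t_0$. Read $a_i$ from the entry at $t_i$, and set $a_D=P_{D-1}$. The entries *verify* $\tau$ if these values satisfy (1), and satisfy (2) for wave $t_0$ with $a_1[u_1]$ in place of $P(u)$.

For $S\in H$, let $V_S$ be the following predicate on histories at the waves of $S$:

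- each earlier history is a prefix of each later one;
- each history verifies all chains that end at or before its wave.

A real row that passes all $T$ audits satisfies every $V_S$.

We now fill in the waves. Pad all histories to a common length. Wave $t$ of a row begins with the encoding of its history under Fact 1.

For each $S$, consider the circuit that reads the encodings in the waves of $S$, checks that they are codewords, and evaluates $V_S$. Only the relevant coins, audit coordinates and final tables $P_{D-1}$ are wired into it. Its size is therefore $O(h\ell^2)$, with a constant depending on $H$. Wave $\max S$ stores the row's proof for this circuit from Fact 2, or zeros if the circuit rejects. For each constraint and each assignment to the bits it reads, that wave also stores an *indicator* of whether the row has this assignment.

Each wave uses $O(h\log^{O(1)}b)$ bits. This is at most $b$ when $A_0$ and $b$ are large. The remaining bits are zero.

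Two timing properties follow from the construction.

1. Waves $1,\dots,t$ involve the experiment of wave $t$ only through its tags. In these waves, each of those tags affects only its own row.
2. For a chain $\tau$, waves $1,\dots,t_i$ do not depend on its coins $\lambda_i,\dots,\lambda_{D-1}$.

The proofs and indicators respect both properties, because the circuit for $S$ involves only chains that end by wave $\max S$.

### 4.3 Decoding a Subfamily

*Proof of the lower bound in Theorem 4.* Run a mechanism of error $\alpha$ on this random dataset, and choose a uniformly random synthetic row. In each wave, decode the encoding field to a nearest codeword, using that wave alone. This gives a history for every wave. Let $E_t$ be the last entry of the history decoded at wave $t$. Define
$$H'=\{S\in H:\ \text{the decoded histories satisfy }V_S\}.$$

*Step 1: a fixed chain is rarely verified.* Suppose that $E_{t_0},\dots,E_{t_{D-1}}$ verify $\tau$. Since $E_{t_i}$ is fixed by wave $t_i$, the second timing property and Lemma 3 bound the probability of a collision by $D/|\mathbb F|=o(1)$.

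If there is no collision, Lemma 3 shows that the identifier and tag in $E_{t_0}$ pass the true audit of wave $t_0$. Condition on the sum-check coins and on the experiments of all other waves. By the first timing property, $E_{t_0}$ is then an $(\varepsilon,\delta)$-DP function of the tags of wave $t_0$. By Lemma 6, it passes with probability $o(1)$.

There are at most $2^T$ chains. So with probability $1-o(1)$, the entries $E_t$ verify none of them.

*Step 2: $H'$ is usually shallow.* Suppose $\mathrm{td}(H')>D$. Choose $t_0<\dots<t_D$ on a root-to-leaf path of its forest. For each $i<D$, the graph $G(H')$ has a path from $t_i$ to $t_D$ through waves numbered at least $t_i$. The histories at the two ends of each edge of this path agree on entry $t_i$. Therefore entry $t_i$ of the history at $t_D$ equals $E_{t_i}$.

Wave $t_D$ belongs to some hyperedge of $H'$, so its history verifies the chain $(t_0,\dots,t_D)$. Thus the entries $E_{t_i}$ verify it too. By Step 1, $\mathbb P[\mathrm{td}(H')>D]=o(1)$.

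Replacing $H'$ by the empty family on this event gives a feasible distribution in the definition of $\varphi_H(D)$. Hence some $S\in H$ satisfies
$$\mathbb P[S\notin H']\ge\varphi_H(D)-o(1).\tag{3}$$

*Step 3: a dropped hyperedge causes error.* If $S\notin H'$, the row's input to the circuit for $S$ is at relative distance at least $\rho/(2r)$ from every accepted input. Otherwise each wave would decode to its part of that accepted input. The row therefore violates at least a $c_2/r$ fraction of the constraints, where $c_2=c_1\rho/2$. In contrast, the expected fraction of real rows that violate any constraint is $o(1)$.

Suppose $q\ge q_1$. Sample $\lfloor q/q_1\rfloor$ constraints independently. The indicator that one of them is violated belongs to $\mathcal F_q(H)$. Averaging over this query and the dataset, and using (3),
$$\alpha\ge\big(1-e^{-c_2\lfloor q/q_1\rfloor/r}\big)\varphi_H(D)-o(1).$$

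Suppose instead that $2\le q<q_1$, and let $\hat\alpha$ be the realized error. Let a constraint read the attributes $J$, and let $v$ be the stored indicator of $x_J=\xi$. For $j\in J$, no real row has $v=1$ and $x_j\ne\xi_j$. At most an $\hat\alpha$ fraction of synthetic rows do. The frequency of $v=1$ is also correct to within $\hat\alpha$. So the synthetic frequency of $\xi$ is at least its real frequency minus $(q_1+1)\hat\alpha$.

The TV error on $J$ is thus at most $2^{q_1}(q_1+1)\hat\alpha$. Averaging over one random constraint gives $\alpha\ge\Omega(1/r)\,\varphi_H(D)-o(1)$. Both cases imply the theorem for a small enough absolute constant $c$. ∎

## 5 Error Bounds for One-Bit Waves

When waves are narrow, the full table on $B_t\cup\{t\}$ may be small enough to measure. We show that this accounts for all polynomial-sample cases.

**Theorem 7.** *Let $b=1$, $q\ge2$ and $w=w(H)$.*

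1. *There is a continual $\varepsilon$-DP mechanism with error at most $5T^22^w/(n\varepsilon)$. Given $G(H)$, it runs in time $2^w\,\mathrm{poly}(n,T)$.*
2. *There is an absolute constant $c>0$ such that, if $w\ge11$ and $\delta\le1/(10n)$, then*
$$\alpha^*\ge\frac{c\,2^{w/10}}{Tn\varepsilon}\ \text{ when }n\varepsilon\ge2^w,\qquad\alpha^*\ge\frac c{w^5T}\ \text{ when }n\varepsilon\le2^{cw/\log w}.$$
3. *Fix $\varepsilon$ and let $\delta\le1/(10n)$. A sequence of designs $H_T$ admits error $T^{O(1)}n^{-\Omega(1)}$ for all $n$ and all $T\ge2$ if and only if $w(H_T)=O(\log T)$.*

*Proof of part 1.* At wave $t$, add Laplace noise of scale $2T/(n\varepsilon)$ to the frequency table on $B_t\cup\{t\}$, and set negative cells to zero. Releasing all these tables $\nu_t$ is $\varepsilon$-DP. The $\ell_1$ error $\xi_t$ of $\nu_t$ has expectation at most $2^{w+2}T/(n\varepsilon)$.

Keep $n$ synthetic rows. Split the rows with pattern $z$ on $B_t$ in the ratio $\nu_t(z,0):\nu_t(z,1)$, rounding to the nearest integer. Use any ratio if both cells vanish.

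Let $\Delta_t$ be the resulting $\ell_1$ error on $B_t\cup\{t\}$. Before rounding, we apply a stochastic kernel that maps the $B_t$-marginal of $\nu_t$ to $\nu_t$. Such kernels do not increase $\ell_1$ distance. Therefore
$$\Delta_t\le\Delta_{\mathrm{parent}(t)}+2\xi_t+2^w/n,$$
with no first term at a root. Hence $\mathbb E\max_t\Delta_t\le\sum_t(2\,\mathbb E\xi_t+2^w/n)\le9T^22^w/(n\varepsilon)$. The TV error is at most half of this. ∎

For the lower bound, we first show that accuracy on $H$ forces accuracy on marginals that $H$ does not request. The next lemma holds for every $b$.

**Lemma 8.** *Let a continual mechanism have error $\alpha$ on $\mathcal F_2(H)$. For every dataset $X$ and every nonempty set $J$ of attributes in the waves of one $B_t$, its expected TV error on $J$ is at most $2^{|J|}(|J|T+1)\alpha$.*

*Proof.* Fix a pattern $z$ on $J$. In every wave of $C_t$, overwrite the first attribute with $\mathbf 1[x_J=z]$. These waves arrive after $B_t$, so the law of the synthetic data on $J$ is unchanged.

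For each $j\in J$, fix a path in $G(H)$ from $t$ through $C_t$ to the wave of $j$. Follow it along the overwritten attributes, ending at $j$. Suppose a synthetic row has value $1$ at the start of the path and differs from $z_j$ at $j$. Then some edge of the path shows a pair of values that no real row has.

Each edge does so on at most an $\hat\alpha$ fraction of rows, where $\hat\alpha$ is the realized error. The frequency of the value $1$ at wave $t$ is correct to within $\hat\alpha$. So the synthetic frequency of $z$ falls short by at most $(|J|T+1)\hat\alpha$. Take expectations and sum the shortfalls over $z$. ∎

*Proof of parts 2 and 3.* Choose $k,\ell\ge1$ with $2+k+2k\ell\le w$. Use sum-check with $h=2$, $|\mathbb F|=2^\ell$, uniform coins, and a uniformly random table $P_0$ with values in $\{0,1\}$.

Put $m=\lfloor1/\varepsilon\rfloor$. Make $\min(n,m2^k)$ rows *active*, and assign them identifiers so that each is used at most $m$ times. The active fraction $\pi$ is at least $\frac12\min(1,2^k/(n\varepsilon))$.

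Take a set $B_t$ of size $w$. In these waves, an active row first writes its *header* $(1,u,\sigma)$, where $\sigma=P_0(u)$. It then writes $a_1(u),\dots,a_k(u)$ in order. All other data are zero. We call the first header bit the *flag*.

Every real row with flag $1$ satisfies $k+1$ checks: the equations (1), and $a_1[u_1]=\sigma$. Each check reads at most $4\ell+2$ attributes, including the flag. Let
$$\Lambda=2^{4\ell+2}\big((4\ell+2)T+1\big).$$
By Lemma 8, a random synthetic row has flag $1$ and fails some check with probability at most $(k+1)\Lambda\alpha$. Also, it has flag $1$ with probability at least $\pi-\Lambda\alpha$.

Say that the row *lies* if its header is $(1,u,1-P_0(u))$ for some $u$. Up to the last header wave, flipping $P_0(u)$ changes only the $n_u\le m$ rows with identifier $u$. Group privacy, averaged over $P_0$, gives
$$\mathbb P[\text{header}=(1,u,P_0(u))]\le e\,\mathbb P[\text{header}=(1,u,1-P_0(u))]+e\,n_u\delta.$$
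Sum over $u$, and use $e\pi n\delta\le0.28\pi$. The row lies with probability at least $(0.72\pi-\Lambda\alpha)/(1+e)$.

Each synthetic message is published before its coin affects the data. By Lemma 3, a lying row therefore fails a check with conditional probability at least $(1-2^{-\ell})^k$. Comparing with the upper bound on failures gives
$$\alpha\ge\frac{(1-2^{-\ell})^k\,\pi}{12k\Lambda}.\tag{4}$$

For the first bound in part 2, take $\ell=2$ and $k=\lfloor(w-2)/5\rfloor$, and note that $(3/2)^k/k=\Omega(2^{w/10})$. For the second, take $\ell=\lceil\log_2w\rceil$ and $k$ maximal. Then $(1-2^{-\ell})^k\ge1/2$ and $k\Lambda=O(w^5T)$.

In part 3, sufficiency follows from part 1. Conversely, suppose the error is at most $T^Kn^{-1/K}$. Choose a constant $\ell$ with $1-2^{-\ell}\ge2^{-1/(2K)}$. If no $k\ge1$ fits, then $w=O(1)$. Otherwise take $k$ maximal and $n=2^k$, so that $\pi=1$. Then (4) gives $2^{k/(2K)}=O(kT^{K+1})$. Hence $w=O(k)=O(\log T)$. ∎

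## 6 Error Bounds for Waves of Any Size

Let $\kappa_b(H)$ be the largest $k\ge0$ such that the forest has a downward path of $k$ vertices, each with $b|B_t|\ge k$. If $b\ge T$, then $\kappa_b=\mathrm{td}-1$. If $b=1$, then $w/2\le\kappa_b\le w$, because $|B_t|$ grows by at most one from parent to child.

**Theorem 9.** *Let $q=2$ and $\kappa=\kappa_b(H)$. For $0<\alpha<1$, error $\alpha$ is achievable under pure DP with $(2bT/\alpha)^{O(\kappa+1)}/\varepsilon$ rows. Conversely, there are absolute constants $c,C>0$ such that $\alpha^*\ge T^{-C}$ whenever $\kappa\ge C$, $\delta\le1/(10n)$ and $n\varepsilon\le2^{c\kappa/\log^2\kappa}$.*

*Proof.* For the upper bound, use Proposition 5 with $\eta=\Theta(\alpha/T)$ and $1/\eta$ an integer. Build the test classes from the leaves upward as in Section 3, with one change. If a child $t'$ has $b|B_{t'}|\le\kappa$, it contributes all functions of $x_{B_{t'}}$ with values in $\{0,\eta,\dots,1\}$. There are $\exp(O(2^\kappa\log(1/\eta)))$ of these. Every other child contributes the functions $pg$.

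A downward path of children of the second kind has at most $\kappa$ vertices. Hence $\ln|\mathcal T_t|\le(2bT/\eta)^{O(\kappa+1)}$. Taking $\varepsilon_0=\varepsilon/(2TM)$ and sampling $n$ rows proves the bound.

For the lower bound, let $\ell=\lceil\log_2\kappa\rceil$. If $b<10\ell$, then $w\ge\kappa/(10\ell)$. Apply Theorem 7 using one attribute of each wave.

Otherwise, split each wave into $\lceil b/2\rceil$ *storage* attributes and at least $5\ell$ *work* attributes. Let $t_1,\dots,t_\kappa$ be a path witnessing $\kappa$, and put $k=\lfloor\kappa/2\rfloor-2$. We use the headers and messages of Section 5, placed as follows.

Put the $k+2$ header bits in the storage of $B_{t_{k+1}}$. For $i=k,\dots,1$, form a copy of the header in $B_{t_i}$ from the copy in $B_{t_{i+1}}$. Bits outside wave $t_i$ already lie in $B_{t_i}$ and stay where they are. Bits in wave $t_i$ are duplicated into unused storage of $B_{t_i}$. There is room, since $B_{t_i}$ has at least $\kappa/2$ storage attributes. The work attributes of wave $t_i$ hold $a_i$ and, if $i>1$, a copy of $a_{i-1}$.

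Each of the $k+1$ checks can now be read inside one set $B_{t_i}$, so Lemma 8 applies to it. We add $O(\kappa^2)$ checks that duplicated bits are equal. Each compares an attribute in a wave $t_i$ with one in a wave $s\in B_{t_i}$. If $s$ is adjacent to $t_i$, this is a workload query. Otherwise $s$ and $t_i$ both lie in $B_{t'}$ for some child $t'$ of $t_i$, and Lemma 8 applies again. Since $\kappa\le T$, a random synthetic row fails some check with probability at most $T^{O(1)}\alpha$.

Define lying by the header copy in $B_{t_1}$, which precedes all messages. As in Section 5, a row lies with probability at least $\Omega(1)-T^{O(1)}\alpha$ when $n\varepsilon\le2^k$. A lying row fails a check with probability at least $(1-2^{-\ell})^k\ge1/2$. Therefore $\alpha\ge T^{-O(1)}$. ∎

## 7 Some Applications

### 7.1 Transitions and Sliding Windows

**Proposition 10.** *Let $H$ consist of all windows of $k\ge2$ consecutive waves. If $D\ge k-1$ and $T\ge D+k-1$, then $\varphi_H(D)=(k-1)/D$.*

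*Proof.* The components of any subfamily are intervals, and its depth is the length of the longest one. Cutting after every $D$th wave, with a uniformly random offset, drops each window with probability $(k-1)/D$.

Conversely, consider the first $D$ windows. If two successive kept windows are disjoint, at least $k-1$ windows between them are dropped. Otherwise the kept windows lie within $D$ consecutive waves, so at most $D-k+1$ are kept. In both cases, at least $k-1$ of these $D$ windows are dropped. ∎

In the regime of Theorem 4, the optimal error thus approaches $(k-1)/D$ for large $q$. It is attained by discarding all links to the past once every $D$ waves. In particular, fix a small constant $\alpha$ and a sufficiently long panel. Then two-way marginals between consecutive waves need $b^{\Theta(1/\alpha)}$ rows for error $\alpha$.

### 7.2 Baselines and Outcomes

The *baseline* design $\{\{1,t\}:t>1\}$ compares each follow-up with the first wave. It has depth $2$ and width $1$. For fixed $T$ and wide waves, the threshold for vanishing error under approximate DP is $\tilde\Theta(b^{3/2})$ rows. For $b=1$, the error is $O(T^2/(n\varepsilon))$.

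The *outcome* design $\{\{t,T\}:t<T\}$ compares each wave with the last one. A subfamily with $j$ edges has depth $j+1$, so
$$\varphi_H(D)=1-\frac{D-1}{T-1}\qquad(1\le D\le T).$$
For fixed $T$ and wide waves, error below a small absolute constant therefore needs $b^{\Omega(T)}$ rows. The width is $T-1$, so for $b=1$ a small enough inverse-polynomial error needs $2^{\Omega(T/\log T)}$ rows. The two designs are the same tree, and differ only in the order of arrival.
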